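\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\pa{\mathrm{pa}}
\def\fa{\mathrm{fa}}
\def\ch{\mathrm{ch}}
\def\De{\mathrm{De}}
\def\RD{\mathrm{R}_{\D}}
\def\SD{\mathrm{S}_{\D}}
\def\Zf{\mathrm{Z}^{\mathrm{fa}}_{\D}}
\def\Zd{\mathrm{Z}^{\mathrm{de}}_{\D}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Convexity in positive definite completion problems\\ for directed acyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial matrices over an undirected graph that have a positive definite completion always form a convex cone. This can fail when the completion must be a covariance or an inverse-covariance matrix of a directed acyclic graph (DAG) model. For each of these two problems we determine all DAGs for which the completable partial matrices form a convex set. The answer for inverse-covariance matrices is given by two forbidden subgraphs on four vertices. The answer for covariance matrices is that the descendants of every vertex induce a perfect DAG, and this is also exactly when the two cones are dual. In both problems convexity holds if and only if adding a positive multiple of the identity never destroys completability. We describe the convex cones by linear matrix inequalities, find the least order of such a description in the inverse-covariance case, and show that the determinant of the completion gives an optimal self-concordant barrier. Finally, we show that it is NP-complete to decide whether an undirected graph has a DAG version with a convex cone.
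\end{abstract}

\section{Introduction}\label{sec:intro}

A partial matrix over a directed acyclic graph $\D$ is a symmetric array whose entries are specified on the diagonal and on the edges of $\D$. For instance,
\begin{equation}\label{eq:intro}
\begin{pmatrix}
4&3&3&?\\ 3&4&?&3\\ 3&?&4&3\\ ?&3&3&x
\end{pmatrix}
\end{equation}
is a partial matrix over the DAG with edges $4\to2\to1$ and $4\to3\to1$. Ben-David and Rajaratnam \cite{BR} introduced the problems of completing such an array to an inverse-covariance matrix, or to a covariance matrix, of the Gaussian model of $\D$. They gave a recursive procedure for each problem. They also proved that all partial positive definite matrices have a covariance completion exactly when $\D$ is perfect, a directed counterpart of the theorem of Grone et al.\ \cite{Grone}. Following \cite{BLMR}, we write $\RD$ and $\SD$ for the sets of partial matrices completable in the first and in the second sense. These sets are the sample spaces of the DAG-Wishart and inverse DAG-Wishart distributions.

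The two sets can behave quite differently. The array \eqref{eq:intro} lies in $\RD$ if and only if $x>72/7$, whereas it lies in $\SD$ if and only if $9/4<x<18$. Increasing a variance can thus make a completion impossible, which cannot happen in a convex cone containing the positive diagonal matrices. This leads to the question of the present paper: \emph{for which DAGs is $\RD$ convex, and for which is $\SD$ convex?}

Sufficient conditions come from two sources. For a perfect DAG the two sets are the mutually dual cones of a decomposable graph \cite{Grone,LM}. For transitive DAGs without a diamond, Andersson and Wojnar \cite{AW} obtain homogeneous cones. Ishi \cite{Ishi} has unified decomposable and homogeneous cones in a class defined by algebraic axioms on block matrices; see \cite{CGIK} for a recent development. The necessary conditions that we know of concern other sets. Mat\'u\v{s} \cite{Matus} shows that a Gaussian conditional independence model whose \emph{full} inverse-covariance matrices form a convex set is an undirected graphical model. Laurent, Mascarin and Telen \cite{LMT} show that the completable correlation matrices over an undirected graph form a spectrahedron only when the graph is decomposable. To our knowledge the question above has not been raised before.

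We answer it completely. Both classes of DAGs that arise go well beyond the perfect and the transitive cases. For example, $\RD$ is convex for every DAG without triangles. The answer also has a meaning in numerical analysis, because $\RD$ is the set of matrices on which the zero-fill incomplete Cholesky factorization does not break down. This set is known to contain the symmetric M-matrices \cite{MV} and the symmetric H-matrices with positive diagonal \cite{Man}, and the usual remedy for a breakdown is a diagonal shift \cite{Man}. We find all ordered sparsity patterns for which adding a positive multiple of the identity can never cause a breakdown.

The paper is arranged as follows. In \S\ref{sec:pre} we recall the completion procedures and compute the duals of $\RD$ and $\SD$ for an arbitrary DAG. In \S\ref{sec:R} we characterize the convexity of $\RD$ and find its smallest linear matrix inequality. In \S\ref{sec:S} we characterize the convexity of $\SD$. In \S\ref{sec:det} we study the determinant of the completion, and in \S\ref{sec:ver} the DAG versions of an undirected graph.

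\section{Preliminaries}\label{sec:pre}

\subsection{Graph theoretic notation}
Throughout, $\D$ is a DAG on $V=\{1,\dots,p\}$, numbered so that $i\to j$ implies $i>j$. The parents and children of $j$ form the sets $\pa(j)$ and $\ch(j)$, and $\fa(j)=\pa(j)\cup\{j\}$. The set $\De(j)$ consists of $j$ and all its descendants. A \emph{source} is a vertex without parents, and $\D_A$ is the subgraph induced on $A\subseteq V$. An \emph{immorality} is an induced subgraph $a\to k\leftarrow b$, and a DAG without immoralities is \emph{perfect}. Connected components always refer to the underlying undirected graph.

\subsection{The two completion problems}
We identify a partial matrix with the matrix obtained by putting zeros in its unspecified positions. These matrices form a linear space $\mathrm I_\D$ with inner product $\langle U,\Gamma\rangle=\mathrm{tr}(U\Gamma)$, and $\pi$ denotes the orthogonal projection of the symmetric matrices onto $\mathrm I_\D$. In particular, a principal submatrix $\Gamma_A$ of $\Gamma\in\mathrm I_\D$ has zeros at the non-adjacent pairs of $A$.

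Let $\mathrm P_\D$ be the set of matrices $L\Lambda L'$, where $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_p)\succ0$ and $L$ is unit lower triangular with $L_{ij}=0$ for $i\notin\fa(j)$. Let $\mathrm{PD}_\D$ be the set of their inverses. Then
\[
\RD=\pi(\mathrm P_\D),\qquad \SD=\pi(\mathrm{PD}_\D).
\]
We use three facts from \cite[\S3]{BR}.

\begin{itemize}
\item[(F1)] $\Gamma\in\RD$ if and only if all the pivots $W_{jj}$ are positive in the recursion
\begin{equation}\label{eq:rec}
W_{ij}=\Gamma_{ij}-\sum_{k\in\ch(i)\cap\ch(j)}\frac{W_{ik}W_{jk}}{W_{kk}},\qquad i\in\fa(j),\quad j=1,\dots,p.
\end{equation}
The completion $\widehat\Gamma=L\Lambda L'$ is then unique, with $\Lambda_j=W_{jj}$ and $L_{ij}=W_{ij}/W_{jj}$.

\item[(F2)] $\Gamma\in\SD$ if and only if the following procedure succeeds, and its output is then the unique completion. Start from the specified entries. For $j=p,\dots,1$, require $\Sigma_{\fa(j)}\succ0$, and set
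$\Sigma_{ij}=\Sigma_{i,\pa(j)}(\Sigma_{\pa(j)})^{-1}\Sigma_{\pa(j),j}$ for all $i>j$ outside $\pa(j)$.

\item[(F3)] If $\D$ is perfect, then $\RD=\mathrm P_\D=\{\Gamma\in\mathrm I_\D:\Gamma\succ0\}$.
\end{itemize}

By (F1) and (F2), the sets $\RD$ and $\SD$ are open. Both contain $I$, and both are invariant under $\Gamma\mapsto\Delta\Gamma\Delta$ for diagonal $\Delta\succ0$, so they are cones.

\begin{definition}
A set $K\subseteq\mathrm I_\D$ is \emph{stable} if $\Gamma+tI\in K$ whenever $\Gamma\in K$ and $t>0$.
\end{definition}

\begin{lemma}\label{lem:stable}
Let $K_\D$ stand for either $\RD$ or $\SD$, and let $A\subseteq V$.
\begin{itemize}
\item[(a)] For $\Gamma\in\mathrm I_{\D_A}$, we have $\Gamma\in K_{\D_A}$ if and only if $\Gamma\oplus I\in K_\D$.
\item[(b)] If $K_\D$ is convex, then it is stable.
\item[(c)] If $K_\D$ is stable, then $K_{\D_A}$ is closed under the addition of nonnegative diagonal matrices.
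\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply (F1) or (F2) to $\Gamma\oplus I$. By induction on the steps, every off-diagonal entry computed in a row or column outside $A$ is zero. The remaining computations and tests are those for $\Gamma$ on $\D_A$.

(b) A convex cone is closed under addition, and $tI\in K_\D$.

(c) For diagonal $\Delta\succ0$ and $\Gamma\in K_\D$ we have
\[
\Gamma+\Delta=\Delta^{1/2}(\Delta^{-1/2}\Gamma\Delta^{-1/2}+I)\Delta^{1/2}\in K_\D .
\]
For $\Delta\succeq0$, write $\Gamma+\Delta=(\Gamma-\epsilon I)+(\Delta+\epsilon I)$ and use openness. Part (a) transfers the property to $\D_A$.
\end{proof}

\subsection{Dual cones}
For an open cone $K\subseteq\mathrm I_\D$, let $K^*$ be the interior of $\{U:\langle U,\Gamma\rangle\ge0\text{ for all }\Gamma\in K\}$. If $K^*$ is nonempty, then $K^{**}$ is the convex hull of $K$. Define
\[
\Zf=\{U\in\mathrm I_\D:U_{\fa(j)}\succ0\ \ \forall j\},\qquad
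\Zd=\{U\in\mathrm I_\D:U_{\De(j)}\succ0\ \ \forall j\}.
\]

\begin{proposition}\label{prop:dual}
For every DAG, $\RD^*=\Zf$ and $\SD^*=\Zd$.
\end{proposition}

\begin{proof}
Let $\ell^{(j)}$ be the $j$-th column of $L$. Then $\langle U,\pi(L\Lambda L')\rangle=\sum_j\Lambda_j\,{\ell^{(j)}}'U\ell^{(j)}$. The $\Lambda_j$ are arbitrary positive numbers, and $\ell^{(j)}$ is an arbitrary vector supported on $\fa(j)$ with $j$-th entry $1$. So the sum is always nonnegative if and only if $U_{\fa(j)}\succeq0$ for all $j$. Taking interiors gives the first identity.

The elements of $\mathrm{PD}_\D$ are the matrices
\begin{equation}\label{eq:cov}
\Sigma=\sum_j\Lambda_j^{-1}m^{(j)}{m^{(j)}}',\qquad\text{where } L'm^{(j)}=e_j .
\end{equation}
The vector $m=m^{(j)}$ satisfies $m_k=-\sum_{i\in\pa(k)}L_{ik}m_i$ for $k\ne j$. Hence it is supported on $\De(j)$, and $m_j=1$. Every vector with $j$-th entry $1$ and support exactly $\De(j)$ arises from some $L$, because each $k\in\De(j)\setminus\{j\}$ has a parent in $\De(j)$. The multiples of these vectors are dense in $\mathbb R^{\De(j)}$, and the second identity follows in the same way as the first.
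\end{proof}

\section{Convexity of the completion problem in $\mathrm P_\D$}\label{sec:R}

\subsection{Arboreal DAGs and their unfoldings}

\begin{definition}
A DAG is \emph{arboreal} if no parent set contains an induced subgraph of the form $a\leftarrow b\leftarrow c$ or $a\leftarrow b\to c$.
\end{definition}

Together with the common child, these are two forbidden induced subgraphs on four vertices. Perfect DAGs and DAGs without triangles are arboreal. The name refers to the tree structure that the next lemma imposes on each family.

\begin{lemma}\label{lem:comp}
Let $\D$ be arboreal and let $C$ be a connected component of $\D_{\pa(k)}$, with least vertex $a$. Then $C\subseteq\fa(a)$.
\end{lemma}

\begin{proof}
Every vertex of $C$ adjacent to $a$ is a parent of $a$. If the claim fails, some $c\in C$ is at distance two from $a$ in $\D_C$. A common neighbor $b\in C$ then gives a forbidden subgraph.
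\end{proof}

Call an edge $j\to k$ \emph{primitive} if there is no vertex $l$ with $j\to l\to k$. By Lemma \ref{lem:comp}, in an arboreal DAG this holds if and only if $j$ is the least vertex of its component of $\D_{\pa(k)}$. A \emph{primitive path} is a directed path, possibly of length zero, all of whose edges are primitive.

\begin{definition}
The \emph{unfolding} $\widetilde\D$ has as vertices the primitive paths $\alpha=(v_0,\dots,v_m)$ that start at a source. It has an edge
\[
(v_0,\dots,v_l)\to(v_0,\dots,v_m)\quad\text{whenever $l<m$ and } v_{l+1},\dots,v_m\in\ch(v_l).
\]
We write $\tau(\alpha)=v_m$, and we let $N(\D)$ be the number of vertices of $\widetilde\D$. For $\Gamma\in\mathrm I_\D$, define $\widetilde\Gamma\in\mathrm I_{\widetilde\D}$ by $\widetilde\Gamma_{\alpha\beta}=\Gamma_{\tau(\alpha)\tau(\beta)}$ when $\alpha$ and $\beta$ are equal or adjacent.
\end{definition}

When $\D$ has no triangles, $\widetilde\D$ is a forest, and the construction is a directed form of Godsil's path tree \cite{Godsil}. The following lemma shows that in an arboreal DAG the triangles unfold as well.

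\begin{lemma}\label{lem:unfold}
Let $\D$ be arboreal.
\begin{itemize}
\item[(a)] $\widetilde\D$ is perfect and $\tau$ maps onto $V$.
\item[(b)] If $\alpha=\beta$ or $\alpha\to\beta$, then $\tau$ is a bijection from $\ch(\alpha)\cap\ch(\beta)$ to $\ch(\tau(\alpha))\cap\ch(\tau(\beta))$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Two parents of a path are initial segments of it, and by definition the shorter is a parent of the longer. Every vertex of $\D$ other than a source receives a primitive edge from its least parent, so $\tau$ is onto.

(b) We prove two claims about an edge $i\to k$ by induction on $i-k$.
\begin{itemize}
\item[(i)] There is exactly one primitive path $[i,k]$ from $i$ to $k$ whose vertices after $i$ all lie in $\ch(i)$.
\item[(ii)] If moreover $i\to j\to k$, then $[i,k]$ is the concatenation $[i,j][j,k]$.
\end{itemize}
Let $C$ be the component of $\D_{\pa(k)}$ containing $i$, and let $c$ be its least vertex. The penultimate vertex of a path as in (i) is a parent of $k$ that is equal or adjacent to $i$. It therefore lies in $C$, and it equals $c$ because the last edge is primitive. If $c=i$, the path is the primitive edge $i\to k$, and (ii) is vacuous. Otherwise $i\to c$ by Lemma \ref{lem:comp}, and by induction $[i,c]$ followed by $k$ is the one path with the required property.

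In (ii) we have $j\in C$. If $j=c$, the claim has just been proved. Otherwise $i\to j\to c$, so $[i,c]=[i,j][j,c]$ by induction. Since $[j,k]$ is $[j,c]$ followed by $k$, claim (ii) follows.

Now let $\tau(\alpha)=i$. By (i), the children of $\alpha$ are the paths $\alpha[i,k]$ with $k\in\ch(i)$, which settles the case $\alpha=\beta$. If $\beta=\alpha[i,j]$ and $k\in\ch(i)\cap\ch(j)$, then by (ii) the path $\alpha[i,k]=\beta[j,k]$ is a common child of $\alpha$ and $\beta$. This gives surjectivity when $\alpha\to\beta$, and injectivity follows from the first case.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:R}
For a DAG $\D$ the following are equivalent.
\begin{itemize}
\item[(a)] $\D$ is arboreal.
\item[(b)] $\RD=\{\Gamma\in\mathrm I_\D:\widetilde\Gamma\succ0\}$.
\item[(c)] $\RD$ is convex.
\item[(d)] $\RD$ is stable.
\end{itemize}
\end{theorem}

\begin{proof}
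(a)$\Rightarrow$(b). Number the vertices of $\widetilde\D$ so that $\tau$ is nondecreasing. Run \eqref{eq:rec} for $\Gamma$ on $\D$ and for $\widetilde\Gamma$ on $\widetilde\D$. By Lemma \ref{lem:unfold}(b) the sums in the two recursions correspond term by term. Hence $\widetilde W_{\alpha\beta}=W_{\tau(\alpha)\tau(\beta)}$ as long as the earlier pivots are positive. Since $\tau$ is onto, one recursion succeeds if and only if the other does. Since $\widetilde\D$ is perfect, (F3) shows that the second succeeds if and only if $\widetilde\Gamma\succ0$.

(b)$\Rightarrow$(c) holds because $\Gamma\mapsto\widetilde\Gamma$ is linear, and (c)$\Rightarrow$(d) is Lemma \ref{lem:stable}(b).

(d)$\Rightarrow$(a). Suppose that $a,b,c\in\pa(k)$ form a forbidden subgraph, and put $A=\{k,a,b,c\}$. With the rows in this order, let
\[
\Gamma(x)=\begin{pmatrix}x&\mathbf 1'\\ \mathbf 1&M+\frac15I\end{pmatrix},\qquad
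M=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},\qquad x>0 .
\]
After its first step, the recursion \eqref{eq:rec} on $\D_A$ continues as the recursion for $(1-1/x)M+\frac15I$ on $\D_{\{a,b,c\}}$. The latter DAG is perfect, so $\Gamma(x)\in\mathrm R_{\D_A}$ if and only if this $3\times3$ matrix is positive definite. The least eigenvalue of $M$ is $1-\sqrt2<-2/5$. Thus $\Gamma(1)$ is completable and $\Gamma(2)$ is not, contrary to Lemma \ref{lem:stable}(c).
\end{proof}

\begin{Rem}\label{rem:ishi}
The theorem says that an incomplete Cholesky factorization has a convex domain exactly when it is the ordinary Cholesky factorization of the larger matrix $\widetilde\Gamma$. Partition $\widetilde\Gamma$ according to the fibers of $\tau$. By Lemma \ref{lem:unfold}, the blocks satisfy the axioms (V1) and (V2) of Ishi \cite{Ishi}. Hence $\RD$ is isomorphic to a cone of his class whenever it is convex at all, and his integral formulas apply to it.
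\end{Rem}

\subsection{The smallest linear matrix inequality}

The unfolding can be much larger than $\D$. We now show that its size cannot be reduced.

\begin{theorem}\label{thm:size}
Let $\D$ be arboreal. Every polynomial that vanishes on the boundary of $\RD$ is divisible by $\det\widetilde\Gamma$. Consequently, $N(\D)$ is the least order of a symmetric matrix $B(\Gamma)$, affine in $\Gamma$, such that $\RD=\{\Gamma:B(\Gamma)\succ0\}$.
\end{theorem}

\begin{proof}
Regard the specified entries of $\Gamma$ as indeterminates. For $j\in V$ choose $\alpha$ with $\tau(\alpha)=j$, and let $M_j$ be the principal submatrix of $\widetilde\Gamma$ indexed by $\alpha$ and its extensions. It does not depend on the choice of $\alpha$. Let $C(j)$ be the set of $k$ for which $j\to k$ is a primitive edge.

Deleting the row and column $\alpha$ from $M_j$ leaves $\bigoplus_{k\in C(j)}M_k$, which involves only variables with both indices below $j$. The row $\alpha$ contains $\Gamma_{jj}$, and each $\Gamma_{jk}$ with $k\in\ch(j)$, exactly once. Therefore $f_j=\det M_j$ has the form
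\[
f_j=\Gamma_{jj}\,g_j-q_j,\qquad g_j=\prod_{k\in C(j)}f_k,
\]
where $q_j$ is a quadratic form in the $\Gamma_{jk}$, $k\in\ch(j)$, whose coefficients are polynomials in the lower variables. As $g_j(I)=1$, the largest index occurring in $f_j$ is $j$. So no two of the $f_j$ are proportional.

We show by induction that $f_j$ is irreducible. For $k\in C(j)$, the coefficient of $\Gamma_{jk}^2$ in $q_j$ is
\[
g_k\prod_{l\in C(j)\setminus\{k\}}f_l .
\]
This is a product of irreducible polynomials $f_l$ with $l\neq k$, so $f_k$ does not divide $q_j$. Hence $g_j$ and $q_j$ are coprime. Since $f_j$ has degree one in $\Gamma_{jj}$, it is irreducible.

Let $h$ vanish on the boundary of $\RD$. The matrix $\widetilde\Gamma$ is the direct sum of the $M_s$ over the sources $s$, and $\Gamma_{ss}$ occurs in it only once. Fix a source $s$. When all the other variables are close to their values at $I$, we have $\Gamma\in\RD$ if and only if $\Gamma_{ss}>q_s/g_s$. So $h$ vanishes identically under the substitution $\Gamma_{ss}=q_s/g_s$, and $f_s$ divides $h$ by Gauss's lemma. It follows that $\det\widetilde\Gamma=\prod_sf_s$ divides $h$.

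Finally, $\det B(\Gamma)$ is a nonzero polynomial that vanishes on the boundary, and $\det\widetilde\Gamma$ has degree $N(\D)$. Thus $B$ has order at least $N(\D)$, and $\widetilde\Gamma$ attains this bound.
\end{proof}

\begin{Ex}\label{ex:grid}
(a) The DAG of \eqref{eq:intro} unfolds to a path on five vertices, with two copies of the vertex $1$. A partial matrix can be completed in $\mathrm P_\D$ if and only if
\[
\begin{pmatrix}
\Gamma_{11}&\Gamma_{12}&0&0&0\\
\Gamma_{12}&\Gamma_{22}&\Gamma_{24}&0&0\\
0&\Gamma_{24}&\Gamma_{44}&\Gamma_{34}&0\\
0&0&\Gamma_{34}&\Gamma_{33}&\Gamma_{13}\\
0&0&0&\Gamma_{13}&\Gamma_{11}
\end{pmatrix}\succ0 .
\]

(b) Number the $n\times n$ grid row by row. For the five-point pattern there are no triangles, so $\RD$ is convex. All edges are primitive and there is one source, so the smallest linear matrix inequality for $\RD$ has order
\[
N(\D)=\sum_{a,b=0}^{n-1}\binom{a+b}{a}=\binom{2n}{n}-1 .
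\]
For the nine-point pattern with $n\ge3$, the parent set of an interior vertex $(x,y)$ contains the induced subgraph $(x-1,y+1)\leftarrow(x,y+1)\to(x+1,y)$. Here $\RD$ is not convex, and a diagonal shift can turn a successful factorization into a breakdown.
\end{Ex}

\section{Convexity of the completion problem in $\mathrm{PD}_\D$}\label{sec:S}

For covariance matrices the obstruction to convexity is no longer confined to a single family.

\begin{definition}
A DAG is \emph{semiperfect} if $\D_{\De(j)}$ is perfect for every $j$. Equivalently, two non-adjacent parents of a vertex never lie in a common set $\De(j)$.
\end{definition}

A semiperfect DAG is arboreal. Indeed, a forbidden triple $a,b,c\in\pa(k)$ gives an immorality $a\to k\leftarrow c$ inside $\De(c)$ or $\De(b)$. The DAG of \eqref{eq:intro} shows that the converse is false.

\begin{theorem}\label{thm:S}
For a DAG $\D$ the following are equivalent.
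\begin{itemize}
\item[(a)] $\D$ is semiperfect.
\item[(b)] $\SD=\Zf$, that is, $\SD=\RD^*$.
\item[(c)] $\SD$ is convex.
\item[(d)] $\SD$ is stable.
\item[(e)] $\RD=\Zd$, that is, $\RD=\SD^*$.
\end{itemize}
In particular, if $\SD$ is convex, then so is $\RD$.
\end{theorem}

\begin{proof}
The two forms of (b), and of (e), agree by Proposition \ref{prop:dual}.

(a)$\Rightarrow$(b). Apply (F2) to $\Gamma\in\mathrm I_\D$, and suppose that the procedure has reached the vertex $j$. The block constructed so far is a covariance matrix for $\D_{\{j+1,\dots,p\}}$. Two non-adjacent parents $a,b$ of $j$ lie in no common set $\De(i)$, so \eqref{eq:cov} gives $\Sigma_{ab}=0$. The matrix tested at $j$ is therefore $\Gamma_{\fa(j)}$. Hence the procedure succeeds if and only if $\Gamma\in\Zf$.

(b)$\Rightarrow$(c) is clear, and (c)$\Rightarrow$(d) is Lemma \ref{lem:stable}(b).

(d)$\Rightarrow$(a). Suppose that some $\De(j)$ contains an immorality $a\to k\leftarrow b$. Choose a minimal set $T$ containing a vertex $r$ together with directed paths from $r$ to $a$ and from $r$ to $b$, one of which may be trivial. By minimality, $T$ is the union of the two paths and neither path has a chord. The paths meet only in $r$, and no edge joins them away from $r$, since in either case $r$ could be removed. Thus $\D_T$ is an induced path
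\[
a=u_0,\ u_1,\ \dots,\ u_n=b,\qquad n\ge2,
\]
directed away from $r$. Every vertex of $T$ is $a$, $b$ or an ancestor of one of them. So $k\notin T$, and $k$ has no child in $T$. By Lemma \ref{lem:stable}(c) we may assume that $V=T\cup\{k\}$, and that $\SD$ is closed under the addition of nonnegative diagonal matrices.

Now $V=\De(r)$. In \eqref{eq:cov} take $m^{(r)}=\mathbf 1$, $\Lambda_r=1$, and all the other $\Lambda_j$ large. This gives elements of $\mathrm{PD}_\D$ arbitrarily close to the all-ones matrix. Since
\[
\det\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}=-1,
\]
there is a $\Gamma\in\SD$ with $\det\Gamma_{\{k,a,b\}}<0$.

Add $t>0$ to the diagonal entry of $\Gamma$ at $u_1$, and let $\Sigma(t)$ be the completion of the result. The block $\Sigma(t)_T$ is a covariance matrix for the perfect DAG $\D_T$. By (F3) it is the covariance matrix of a Markov chain along the path, so
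\[
\Sigma(t)_{ab}=\frac{\prod_{i=0}^{n-1}\Gamma_{u_iu_{i+1}}}{(\Gamma_{u_1u_1}+t)\prod_{i=2}^{n-1}\Gamma_{u_iu_i}}\longrightarrow0\qquad(t\to\infty).
\]
The positive definite matrices $\Sigma(t)_{\{k,a,b\}}$ therefore converge to $\Gamma_{\{k,a,b\}}$, whose determinant is negative. This is a contradiction.

(a)$\Rightarrow$(e). The DAG is arboreal, so $\RD$ is convex by Theorem \ref{thm:R}. Using (b), we get $\RD=\RD^{**}=\SD^*$.

(e)$\Rightarrow$(a). Suppose that $A\subseteq\De(j)$ induces an immorality. Let $\Gamma\in\mathrm I_{\D_A}$ have unit diagonal and the value $3/4$ on both edges. Its pivots are $1$, $7/16$, $7/16$, so $\Gamma\oplus I\in\RD$ by Lemma \ref{lem:stable}(a). But $\det\Gamma=-1/8$, so $\Gamma\oplus I\notin\Zd$.
\end{proof}

\begin{Rem}
Theorem \ref{thm:S} contains the characterization of perfect DAGs in \cite{BR}. Let $\mathrm Q_\D$ be the convex cone of partial matrices that are positive definite on every clique. If $\D$ is perfect, then $\Zf=\mathrm Q_\D$, and so $\SD=\mathrm Q_\D$. Conversely, $\SD=\mathrm Q_\D$ implies $\Zf=\mathrm Q_\D$ by (c)$\Rightarrow$(b), and the last matrix in the proof then excludes immoralities.
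\end{Rem}

\begin{Ex}
Every orientation of a forest is semiperfect, and so is every transitive arboreal DAG, which is the case treated in \cite{AW}. The five-cycle with edges $5\to2\to1\leftarrow4\to3\leftarrow5$, which appears in \cite[\S5]{BR}, is semiperfect but neither perfect nor transitive. For this DAG the unit-diagonal elements of $\SD$ form the product of two discs and an interval:
\[
\Gamma_{12}^2+\Gamma_{14}^2<1,\qquad\Gamma_{34}^2+\Gamma_{35}^2<1,\qquad\Gamma_{25}^2<1 .
\]
The dual cone $\RD$ is given by $\Gamma_{\{1,2,3,5\}}\succ0$ and $\Gamma_{\{1,3,4\}}\succ0$.
\end{Ex}

\section{The determinant of the completion as an optimal barrier}\label{sec:det}

Let $K$ be an open convex cone containing no line. A \emph{$\vartheta$-normal barrier} for $K$ is a smooth convex function $f$ on $K$ that tends to infinity at the boundary, satisfies $f(tx)=f(x)-\vartheta\log t$, and obeys the self-concordance inequality $|f'''|\le2(f'')^{3/2}$ along every line. The standard iteration bound for interior-point methods is proportional to $\sqrt\vartheta$. We need three facts from \cite[\S\S2.1, 2.3, 2.4]{NN} about such a barrier.
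\begin{itemize}
\item[(B1)] If $x\in K$ and $\nabla^2f(x)[h,h]<1$, then $x\pm h\in K$.
\item[(B2)] The map $-\nabla f$ takes $K$ onto $K^*$, and $f_*(y)=\sup_x\{-\langle x,y\rangle-f(x)\}$ is a $\vartheta$-normal barrier for $K^*$.
\item[(B3)] If a linear subspace meets $K$ in an open orthant of dimension $p$, then $\vartheta\ge p$.
\end{itemize}

The obvious barrier $-\log\det\widetilde\Gamma$ for $\RD$ has parameter $N(\D)$, which can be exponential in the depth of $\D$. By Theorem \ref{thm:size}, no other linear matrix inequality in $\Gamma$ gives a better one. We use the determinant of the completion instead. Define
\[
\phi(\Gamma)=-\log\det\widehat\Gamma\quad(\Gamma\in\RD),\qquad
\psi(U)=-\sum_{j=1}^p\log U_{jj|\pa(j)}\quad(U\in\Zf),
\]
where $U_{jj|\pa(j)}$ is the Schur complement of $U_{\pa(j)}$ in $U_{\fa(j)}$.

\begin{theorem}\label{thm:barrier}
Let $\D$ be arboreal.
\begin{itemize}
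\item[(a)] The functions $\psi$ and $\phi$ are $p$-normal barriers for $\Zf$ and $\RD$, and $\psi_*=\phi-p$. Neither cone has a normal barrier with a smaller parameter.
\item[(b)] If $\D$ is semiperfect, then for every $\Sigma\in\mathrm{PD}_\D$,
\[
\psi(\pi(\Sigma))=-\log\det\Sigma\qquad\text{and}\qquad-\nabla\psi(\pi(\Sigma))=\pi(\Sigma^{-1}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) We treat $\psi$ by induction on $p$. The case $p=1$ and the homogeneity condition are clear. Let $Z_1$ and $\psi_1$ be the cone and the function attached to $\D_{V\setminus\{1\}}$. Put
\[
A=U_{\pa(1)},\qquad u=U_{\pa(1),1},\qquad s=U_{11}-u'A^{-1}u .
\]
By Lemma \ref{lem:comp}, $A$ is block diagonal, and each block is a principal submatrix of some $U_{\fa(j)}$ with $j>1$. Thus
\begin{equation}\label{eq:auto}
U_{V\setminus\{1\}}\in Z_1\quad\Longrightarrow\quad A\succ0 .
\end{equation}
So $\Zf$ is defined by $U_{V\setminus\{1\}}\in Z_1$ and $s>0$, and $\psi=\psi_1-\log s$. On approaching a boundary point, either $\psi_1\to\infty$ while $s\le U_{11}$ stays bounded, or $\psi_1$ converges while $s\to0$. In both cases $\psi\to\infty$.

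Let dots denote derivatives along a line, and put $y=A^{-1}(\dot u-\dot AA^{-1}u)$. Differentiation gives
\[
\dot y=-2A^{-1}\dot Ay,\qquad \ddot s=-2y'Ay,\qquad \dddot s=6y'\dot Ay .
\]
Set $a=|\dot s|/s$, $b=(-\ddot s/s)^{1/2}$ and $c=(\ddot\psi_1)^{1/2}$. By (B1) for $\psi_1$ and by \eqref{eq:auto}, we have $A\pm\rho\dot A\succ0$ whenever $\rho>0$ and $\rho c<1$. Hence $-cA\preceq\dot A\preceq cA$, and $|\dddot s|/s\le3b^2c$. It follows that
\[
\ddot\psi=a^2+b^2+c^2,\qquad|\dddot\psi|\le2a^3+3ab^2+3b^2c+2c^3 .
\]
When $a^2+b^2+c^2=1$, the last expression equals $3(a+c)-(a+c)^3$, which is at most $2$. By homogeneity, $|\dddot\psi|\le2\ddot\psi^{3/2}$. So $\psi$ is a $p$-normal barrier.

By Proposition \ref{prop:dual} and Theorem \ref{thm:R}, the dual of $\Zf$ is $\RD$. By (B2), every $\Gamma\in\RD$ equals $-\nabla\psi(U)$ for some $U\in\Zf$. The number $U_{jj|\pa(j)}$ is the minimum of $\ell'U\ell$ over the vectors $\ell$ supported on $\fa(j)$ with $\ell_j=1$. Its gradient is $\pi(\ell\ell')$, evaluated at the minimizer. Taking these minimizers as the columns of $L$, we get
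\begin{equation}\label{eq:grad}
-\nabla\psi(U)=\pi(L\Lambda L'),\qquad\Lambda_j=1/U_{jj|\pa(j)} .
\end{equation}
Hence $\widehat\Gamma=L\Lambda L'$, $\phi(\Gamma)=-\psi(U)$ and $\langle U,\Gamma\rangle=p$. The supremum defining $\psi_*(\Gamma)$ is attained at $U$, so $\psi_*(\Gamma)=\phi(\Gamma)-p$. By (B2), $\phi$ is a $p$-normal barrier. Both cones meet the diagonal matrices in the positive orthant, so (B3) gives optimality.

(b) Let $U=\pi(\Sigma)$. As in the proof of Theorem \ref{thm:S}, $U_{\fa(j)}=\Sigma_{\fa(j)}$ for all $j$. The matrices $L$ and $\Lambda$ in \eqref{eq:grad} are therefore given by the regression of each variable on its parents under $\Sigma$. Thus $L\Lambda L'=\Sigma^{-1}$, and both identities follow.
\end{proof}

\begin{Rem}
For perfect DAGs, $\phi$ and $\psi$ are the familiar barriers of a decomposable graph \cite{ADV}. For homogeneous cones the optimal parameter was found by G\"uler and Tun\c{c}el \cite{GT}. The inductive estimate above is the compatibility argument of \cite[\S5.1]{NN}, which applies here because of \eqref{eq:auto}. In view of Remark \ref{rem:ishi}, the conjugacy of $\phi$ and $\psi$ can also be deduced from \cite{Ishi}. For the five-point grid of Example \ref{ex:grid}, the theorem lowers the parameter from $\binom{2n}{n}-1$ to $n^2$.
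\end{Rem}

\section{DAG versions of an undirected graph}\label{sec:ver}

Both conditions above can be checked in polynomial time for a given DAG. Often, however, only an undirected graph $\G$ is given, and we may choose its DAG version by ordering the vertices. A perfect version exists exactly when $\G$ is decomposable, which is easy to recognize. The corresponding problems for convexity are hard.

A \emph{diamond} consists of two adjacent vertices $u,v$, called its spine, and two non-adjacent common neighbors $a,b$, called its tips. Call an ordering \emph{good} if the resulting DAG is arboreal. By definition, this means that no induced diamond satisfies
\begin{equation}\label{eq:bad}
\min(u,v)<\min(a,b)<\max(u,v).
\end{equation}
In particular, $\RD$ is convex for \emph{every} DAG version of $\G$ if and only if $\G$ has no induced diamond. To treat the existence of a good ordering we need a graph that forces one vertex to precede another.

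\begin{lemma}\label{lem:gadget}
Let $H$ be the graph on $\{0,\dots,14\}$ in which two vertices are adjacent if they occur at distance one or two in the sequence
\[
0,\ 7,\ \ 1,\ 2,\ 3,\ \dots,\ 13,\ 14,\ \ 8,\ 3 .
\]
The natural ordering of $H$ is good, and every good ordering begins with $0$. The vertices $0$ and $14$ are non-adjacent and have no common neighbor.
\end{lemma}

\begin{proof}
The edges are the pairs in $\{1,\dots,14\}$ with difference one or two, together with
\[
\{0,1\},\ \{0,7\},\ \{1,7\},\ \{2,7\},\ \{3,8\},\ \{3,14\},\ \{8,13\},\ \{8,14\}.
\]
This gives the last assertion. In the natural ordering, the parent sets with more than two elements are $\{2,3,7\}$, $\{3,4,7\}$, $\{4,5,8,14\}$ and $\{9,10,13,14\}$. The first induces $3\to2\leftarrow7$, and the others contain no two edges with a common endpoint. So this ordering is good.

For each term of the central run $1,\dots,14$, the two preceding and the two following terms are neighbors of it that induce a path on four vertices. An arboreal DAG has no such path in a parent set, since either direction of its middle edge creates a forbidden triple. So none of $1,\dots,14$ can come first.
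\end{proof}

\begin{theorem}\label{thm:np}
It is NP-complete to decide whether an undirected graph has a DAG version $\D$ with $\RD$ convex. The same holds for $\SD$.
\end{theorem}

\begin{proof}
Both problems are in NP by Theorems \ref{thm:R} and \ref{thm:S}.

The statement for $\SD$ reduces to a known one. A DAG without triangles is semiperfect if and only if no vertex has two parents in a common set $\De(j)$, that is, if and only if any two vertices are joined by at most one directed path. Hartmann and Muluk \cite[Theorem 3.1 and Lemmas 2.1, 2.2]{HM} show that it is NP-hard to decide whether a triangle-free graph has an acyclic orientation with this property.

For $\RD$, start with a disjoint union of diamonds and a list of constraints $x<y$ between distinct vertices. For each constraint attach a new copy of $H$, identifying $0$ with $x$ and $14$ with $y$. By the last assertion of Lemma \ref{lem:gadget}, every triangle of the resulting graph lies in one of its edge-disjoint pieces, and its induced diamonds are exactly those of the pieces. Hence the graph has a good ordering if and only if the original diamonds have a good ordering that obeys the constraints. For the ``if'' direction, insert the inner vertices of each copy between $x$ and $y$ in their natural order.

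It remains to encode 3-SAT by diamonds and constraints. A \emph{switch} $(u,v,a)$ is a diamond with spine $u,v$, tips $a,b$, and the constraints $u<v$ and $a<b$. By \eqref{eq:bad}, its ordering is good if and only if $a<u$ or $v<a$. Choices of this form are those of Papadimitriou's polygraphs \cite{Pap}.

For each variable $z$ take a switch $(u_z,v_z,a_z)$, and read $z$ as true when $a_z<u_z$. Associate the pair $(\lambda,\mu)=(a_z,v_z)$ with the literal $z$, and $(\lambda,\mu)=(u_z,a_z)$ with its negation. A literal is then true if and only if $\lambda<\mu$. For each clause, whose literals have the pairs $(\lambda_i,\mu_i)$ for $i=1,2,3$, take three new switches $(u_i,v_i,a_i)$ and impose
\[
\lambda_i<a_i,\qquad u_i<\mu_i,\qquad a_i<v_{i+1}\qquad(i\bmod3).
\]

Consider a good ordering that obeys the constraints. In any clause, the three inequalities $v_i<a_i$ would form a cycle with the constraints $a_i<v_{i+1}$. So $a_i<u_i$ for some $i$. Then $\lambda_i<\mu_i$, and the clause is satisfied.

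Conversely, order the variable switches according to a satisfying assignment, and treat the clauses one at a time. By cyclic symmetry, assume that the first literal of the clause is true. Insert $a_1<u_1$ between $\lambda_1$ and $\mu_1$. Place $u_2,u_3$ before all vertices ordered so far, and place $v_2<a_2<v_3<a_3<v_1$ after them. When all clauses have been treated, place the tips $b$ last. This ordering is good and obeys every constraint.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADV} M.~S. Andersen, J.~Dahl and L.~Vandenberghe. Logarithmic barriers for sparse matrix cones. \emph{Optim. Methods Softw.} 28 (2013), 396--423.

\bibitem{AW} S.~A. Andersson and G.~G. Wojnar. Wishart distributions on homogeneous cones. \emph{J. Theoret. Probab.} 17 (2004), 781--818.

\bibitem{BLMR} E.~Ben-David, T.~Li, H.~Massam and B.~Rajaratnam. High dimensional Bayesian inference for Gaussian directed acyclic graph models. arXiv:1109.4371.

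\bibitem{BR} E.~Ben-David and B.~Rajaratnam. Positive definite completion problems for directed acyclic graphs. arXiv:1201.0310; journal version in \emph{SIAM J. Matrix Anal. Appl.} 33 (2012), 617--638.

\bibitem{CGIK} A.~Chojecki, P.~Graczyk, H.~Ishi and B.~Ko{\l}odziejek. A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.

\bibitem{Godsil} C.~D. Godsil. Matchings and walks in graphs. \emph{J. Graph Theory} 5 (1981), 285--297.

\bibitem{Grone} R.~Grone, C.~R. Johnson, E.~M. S\'a and H.~Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.} 58 (1984), 109--124.

\bibitem{GT} O.~G\"uler and L.~Tun\c{c}el. Characterization of the barrier parameter of homogeneous convex cones. \emph{Math. Program.} 81 (1998), 55--76.

\bibitem{HM} T.~A. Hartmann and K.~Muluk. Make a graph singly connected by edge orientations. arXiv:2306.02065.

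\bibitem{Ishi} H.~Ishi. Explicit formula of Koszul--Vinberg characteristic functions for a wide class of regular convex cones. \emph{Entropy} 18 (2016), 383.

\bibitem{LMT} M.~Laurent, F.~M. Mascarin and S.~Telen. The algebraic boundary of graph elliptopes. arXiv:2605.02484.

\bibitem{LM} G.~Letac and H.~Massam. Wishart distributions for decomposable graphs. \emph{Ann. Statist.} 35 (2007), 1278--1323.

\bibitem{Man} T.~A. Manteuffel. An incomplete factorization technique for positive definite linear systems. \emph{Math. Comp.} 34 (1980), 473--497.

\bibitem{Matus} F.~Mat\'u\v{s}. On conditional independence and log-convexity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012), 1137--1147.

\bibitem{MV} J.~A. Meijerink and H.~A. van der Vorst. An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix. \emph{Math. Comp.} 31 (1977), 148--162.

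\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Pap} C.~H. Papadimitriou. The serializability of concurrent database updates. \emph{J. ACM} 26 (1979), 631--653.

\end{thebibliography}

\end{document}
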